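# Gradient Consistent Smoothing of Non-Lipschitz Functions without Qualification Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence proofs for smoothing methods rest on gradient consistency: limits of gradients of the smoothing function must be subgradients of the objective. We study this property for continuous objectives that need not be locally Lipschitz. Consistency with the Clarke subdifferential can fail for every smoothing function, even for an $\ell_p$ penalty with polynomial data. We therefore use a closed version of that subdifferential, which is unchanged for locally Lipschitz functions and for subdifferentially regular functions. Gaussian smoothing and termwise smoothing can still be inconsistent with it. We prove that a consistent smoothing function exists for every continuous function that is definable in an o-minimal structure and has a limiting subgradient everywhere. For functions given with a suitable finite chain of minorants, which we call a ladder, we obtain one in closed form. It is consistent over a closed convex set without any qualification condition. Ladders are explicit for $\ell_p$ penalties of nonlinear maps and for the spectral abscissa and radius. A continuous semialgebraic function has one exactly when it has a regular subgradient everywhere. For level-bounded problems with a ladder, the outer iterates of a deterministic smoothing method accumulate only at stationary points in the closed sense. For analytic or semialgebraic data, a single parameter rule suffices.

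**Keywords** non-Lipschitz minimization · smoothing methods · gradient consistency · $\ell_p$ penalty · spectral abscissa

## 1 Introduction

We are concerned with the problem

$$\min_{x\in X} f(x), \tag{1}$$

in which $X\subseteq R^n$ is nonempty, closed and convex, and $f:R^n\to R$ is continuous. Let $F$ equal $f$ on $X$ and $+\infty$ elsewhere, and let $N_X$ be the normal cone of $X$.

Following Chen [10], we call $\tilde f$ a *smoothing function* of $f$ if each $\tilde f(\cdot,\mu)$, $0<\mu\le1$, is $C^1$ and $\tilde f(z,\mu)\to f(x)$ as $z\to x$, $\mu\downarrow0$. A smoothing method computes approximate stationary points of $\tilde f(\cdot,\mu)$ on $X$ while $\mu$ decreases. Their limits satisfy $0\in L_{\tilde f}(x)$, where

$$L_{\tilde f}(x)=\{\lim v^j \mid v^j\in\nabla_x\tilde f(x^j,\mu_j)+N_X(x^j),\ X\ni x^j\to x,\ \mu_j\downarrow0\}.$$

For $X=R^n$ and locally Lipschitz $f$, *gradient consistency* means that the convex hull $\operatorname{con}L_{\tilde f}(x)$ is the Clarke subdifferential. Mollification always achieves this [18]. Explicit constructions for composite functions are known under regularity or qualification conditions [3,4,10].

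Less is known without Lipschitz continuity. Chen [10] constructs a smoothing function of

$$\|(g(x))_+\|_p^p+\|h(x)\|_p^p,\qquad 0<p<1, \tag{2}$$

for $C^1$ maps $g,h$, but proves consistency, in a scaled form, only for penalties of linear forms. Later results rely on such linear structure or on qualification conditions; see, e.g., [11,22]. The closest general result is due to Schechtman [19]: the gradient limits of a definable family have the correct tangential component along the strata of some stratification. That stratification depends on the family, and the conclusion is empty on a stratum consisting of one point.

We want a conclusion that depends on $F$ alone. Write $\hat\partial F$ and $\partial F$ for the regular and limiting subdifferentials [18]. Let $C_0:X\rightrightarrows R^{n+1}$ be the map whose graph is the closure of

$$\{(x,a(v,-1))\mid a\ge0,\ v\in\hat\partial F(x)\}.$$

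Then $C_0(x)$ is the limiting normal cone to the epigraph of $F$ [18, Theorem 8.9], and the Clarke subdifferential is

$$\partial_CF(x)=\{v\mid (v,-1)\in\operatorname{cl}\operatorname{con}C_0(x)\}.$$

The graph of $L_{\tilde f}$ is always closed, whereas that of $\partial_CF$ need not be. Example 1 shows that $L_{\tilde f}\subseteq\partial_CF$ can fail for *all* smoothing functions of a polynomial instance of (2). This leads to the following definition.

**Definition 1** Let $\bar C$ be the smallest map $X\rightrightarrows R^{n+1}$ that contains $C_0$, has a closed graph and takes convex cones as values. The *closed Clarke subdifferential* is

$$\bar\partial F(x)=\{v\mid (v,-1)\in\bar C(x)\}.$$

A point $x$ is *stationary* if $0\in\bar\partial F(x)$. A smoothing function is *consistent on $X$* if $L_{\tilde f}(x)\subseteq\bar\partial F(x)$ for all $x\in X$.

Every smoothing function satisfies $\partial F\subseteq L_{\tilde f}$ [18, Corollary 8.47]. By Proposition 1 below, Definition 1 therefore reduces to the usual gradient consistency in the unconstrained Lipschitz case. For subdifferentially regular $F$ it says that $L_{\tilde f}=\hat\partial F$.

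We prove the following.

- Every continuous definable function with a limiting subgradient at each point has a smoothing function that is consistent on $R^n$ (Theorem 3).
- For a function with a *ladder* (Definition 2), an explicit formula is consistent on $X$ once its parameters are sufficiently separated (Theorem 1). This covers (2), the spectral abscissa and the spectral radius. No rank, transversality or Jordan structure assumption is made.
- A continuous semialgebraic function has a ladder if and only if it has a regular subgradient at each point (Theorem 2).

The formula uses the Chen–Mangasarian smoothing of the plus function [9] to combine minorants of $f$ raised by very different amounts. Patching functions by regularized maxima goes back to Richberg [16]. Approximation stratum by stratum is a standard technique in o-minimal geometry; see, e.g., [15].

Throughout, *definable* refers to an o-minimal structure on the real field [20]. We call a set or function *tame* if its restriction to every ball is definable in the structure generated by restricted analytic functions and real powers. Analytic functions, semialgebraic functions and $|t|^p$ are tame, as are compositions of continuous tame maps. This structure is polynomially bounded. Hence a function definable in it that tends to $0$ as $s\downarrow0$ is $O(s^b)$ for some $b>0$, and the Łojasiewicz inequality holds [20].

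Section 2 presents two applications and three counterexamples. Section 3 constructs the smoothing function, and Section 4 proves Theorems 1–3. Section 5 gives the algorithm, and Section 6 discusses its implementation and limitations.

## 2 Motivational problems

### 2.1 Nonlinear penalty problems

Consider

$$f(x)=\theta(x)+\sum_{i=1}^m r_i(x), \tag{3}$$

where $\theta$ is $C^1$ and each $r_i$ is continuous, nonnegative, and $C^1$ where it is positive. This includes (2), the group penalty $\sum_i\|D_ix\|_2^p$, and the six penalty functions in [10, Section 2.1] composed with $C^1$ functions. The gradients of the inner functions may vanish or be linearly dependent.

### 2.2 Nonsymmetric eigenvalue optimization

Let $\alpha(B)$ be the largest real part, and $\varrho(B)$ the largest modulus, of an eigenvalue of $B$. Stabilization of linear systems leads to

$$f(x)=\theta(x)+\alpha(A(x))\qquad\text{or}\qquad f(x)=\theta(x)+\varrho(A(x)), \tag{4}$$

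where $\theta$ and $A:R^n\to R^{d\times d}$ are $C^1$.

Such problems motivated gradient sampling [5]. Its convergence theory covers directionally Lipschitz functions [6], but $\alpha$ is not directionally Lipschitz at a Jordan block of order three. Known approximations include the smoothed spectral abscissa [21] and robust regularization [14]. We know of no consistency theorem for them that allows arbitrary parametrizations and Jordan structures.

### 2.3 Stationarity and three counterexamples

**Proposition 1**

*(i) Let $O$ be relatively open in $X$. If $F$ is locally or directionally Lipschitz at every point of $O$, then $\bar\partial F=\partial_CF$ on $O$. If $F$ is subdifferentially regular on $O$, then $\bar\partial F=\hat\partial F$ on $O$.*

*(ii) If $f$ and $X$ are definable, then $X$ has a finite stratification such that $f$ is $C^1$ on each stratum $M$ and*

$$\bar\partial F(x)\subseteq\nabla_Mf(x)+(T_xM)^\perp,\qquad x\in M.$$

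*In particular, $f$ takes finitely many values at stationary points.*

*Proof* (i) In each case $\operatorname{cl}\operatorname{con}C_0$ has a closed graph over $O$. For directionally Lipschitz functions this is proved in [17]. For regular functions, $C_0(x)$ is already convex. Extending this map by $R^{n+1}$ on $X\setminus O$ gives a competitor in Definition 1.

(ii) The graph of $F$ has a definable Whitney stratification with no vertical tangent vectors [2, Lemma 8]. Assign to $x$ the normal space of the stratum through $(x,f(x))$. It contains $(v,-1)$ for each $v\in\hat\partial F(x)$. Continuity of $f$ and Whitney's condition (a) show that this map has a closed graph, so it contains $\bar C$. The last assertion follows from the definable Sard theorem. ∎

For example, $\theta(x)+\sum_i|b_i^Tx|^p$ is regular on $R^n$, and stationarity is exactly the scaled condition of [10, (33)].

**Example 1 (no smoothing function is Clarke consistent).** On $X=R^3$ let

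$$f(t,w_1,w_2)=r+3|w_1w_2|^{1/4},\qquad r=\big((w_1+w_2-t^2)^2+t^4\big)^{1/4}.$$

This is (2) with $p=1/4$ and polynomial data. We first show that every regular subgradient $v=(v_t,v_1,v_2)$ satisfies

$$|v_t|\le1+2|t|\,\|v\|. \tag{5}$$

Suppose $r>0$ and put $a=(w_1+w_2-t^2)/(2r^3)$. Then $v_t=t^3/r^3-2ta$ and $v_i=a+u_i$, where $u$ is a regular subgradient of $3|w_1w_2|^{1/4}$. Since $r\ge|t|$, it suffices to find $i$ with $|v_i|\ge|a|$.

On the axes, some $u_i$ is zero. Off the axes, $u_i=\frac34|w_1w_2|^{1/4}/w_i$. Thus $au_i\ge0$ for some $i$, unless $w_1,w_2>0$ and $w_1+w_2<t^2$. In that case the smaller $w_i$ gives $u_i\ge\frac34w_i^{-1/2}\ge1/|t|\ge2|a|$.

If $r=0$, then $t=0$, and along $s\mapsto(s,w_1+s^2,w_2)$ the function increases by $|s|+O(s^2)$. This proves (5). Consequently $\partial_Cf(0)\subseteq[-1,1]\times R^2$.

Next we show that $(2^{1/4},0,0)\in L_{\tilde f}(0)$ for every $\tilde f$. Put $\Phi=f-2^{1/4}t$. On the plane $w_1=w_2=z$ we have $r\ge2^{1/4}|t|-|2z|^{1/2}$, so $\Phi\ge0$ there. For $t>0$, the broken line through $(t,t^2,0)$, $(t,0,0)$, $(t,0,t^2)$ joins the two sides of this plane, and $\Phi\le0$ on it.

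If the claim fails, then $\Phi_\mu=\tilde f(\cdot,\mu)-2^{1/4}t$ satisfies $\|\nabla\Phi_\mu\|\ge\eta>0$ on a fixed closed ball about $0$ for all small $\mu$. Fix such a broken line in the interior of the ball. Choose a smooth field $V_\mu$ on the ball with $\|V_\mu\|\le1$ and $\nabla\Phi_\mu^TV_\mu\le-\eta/2$. Move the line along $V_\mu$ for a small time $s$ independent of $\mu$. It still meets the plane, at a point where $\Phi_\mu\le o(1)-\eta s/2$. This contradicts the uniform convergence $\Phi_\mu\to\Phi$ on the ball.

**Example 2 (termwise smoothing is not consistent).** On $R^2$ let $r_\pm(x)=|x_2|(2\pm x_1/\|x\|)$, with $r_\pm(0)=0$. The functions $h_\pm=r_\pm^{1/p}$ are $C^1$, and

$$f=|h_+|^p+|h_-|^p=4|x_2|.$$

Let $\psi(t,\mu)=\mu\psi(t/\mu,1)$ be any Chen–Mangasarian smoothing of $|t|$. The smoothing function in [10, (26)] is $\tilde f=\psi(h_+,\mu)^p+\psi(h_-,\mu)^p$. With $\Psi(r)=\psi(r^{1/p},1)^p$ and $x_2\ne0$,

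$$\partial_1\tilde f(x,1)=\big(\Psi'(r_+)-\Psi'(r_-)\big)|x_2|^3/\|x\|^3 .$$

The pair $(r_+,r_-)$ ranges over all positive pairs with ratio in $(1/3,3)$. Moreover $\Psi'$ is not constant, since $\Psi'(0)=0$ and $\Psi(r)\ge r$. Hence $v=\nabla_x\tilde f(x,1)$ has $v_1\ne0$ for some $x$. By homogeneity, $\nabla_x\tilde f(\mu^px,\mu)=v$ for all $\mu$. Thus $v\in L_{\tilde f}(0)$, although $\bar\partial f(0)=\{0\}\times[-4,4]$.

**Example 3 (mollification is not consistent).** Let

$$f(x)=-x_1+\big|x_2-|x_1|^{9/8}\big|^{1/2}.$$

A $C^1$ change of variables turns $f$ into $-y_1+|y_2|^{1/2}$. So $f$ is regular and $\bar\partial f(0)=\{-1\}\times R$.

Consider the averaged function [12] $\tilde f(x,\mu)=E f(x+\mu Z)$, with $Z$ standard Gaussian. The function $\zeta(y)=E|y+Z_2|^{1/2}$ is even and has a bounded third derivative, and $\zeta''(0)=\frac12\zeta(0)>0$. We have

$$\tilde f\big((\mu s,\mu^{9/8}t),\mu\big)=-\mu s+\mu^{1/2}E\,\zeta\big(\mu^{1/8}(t-|s+Z_1|^{9/8})\big).$$

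After subtracting $\mu^{1/2}\zeta(0)$ and dividing by $\mu^{3/4}$, this converges locally uniformly to $\frac12\zeta''(0)E(t-|s+Z_1|^{9/8})^2$. The limit is coercive, because the variance of $|s+Z_1|^{9/8}$ tends to infinity with $|s|$. Therefore $\tilde f(\cdot,\mu)$ has local minimizers that converge to the nonstationary point $0$.

## 3 Smooth approximations

**Definition 2** A *ladder* for $f$, of ratio $c\ge1$, is a chain of continuous functions

$$f=f_0\ge f_1\ge\dots\ge f_m$$

on $R^n$ with the following property. Put $\Delta_k=f-f_k$ and $\Delta_{m+1}=+\infty$. Then each *rung* $f_k$ is $C^1$ on the open set

$$U_k=\{x\mid\Delta_{k+1}(x)>c\,\Delta_k(x)\}.$$

A ladder of ratio $c$ is also a ladder of any larger ratio. Adding a $C^1$ function to all rungs, multiplying them by a positive number, or substituting any $C^1$ map for $x$ produces another ladder. Each term $r_i$ in (3) has the ladder $(r_i,0)$.

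**Proposition 2** *Let $(g_i)_{i\le m'}$ and $(h_j)_{j\le m''}$ be ladders of ratio $c\ge2$ for $g$ and $h$.*

*(i) The functions $f_k=\max_{i+j=k}(g_i+h_j)$ form a ladder of ratio $c$ for $g+h$.*

*(ii) For $0<p\le1$, the functions $(g_0)_+^p,\dots,(g_{m'})_+^p,0$ form a ladder of ratio $c/p$ for $(g)_+^p$.*

*Proof* Put $a_i=g-g_i$ and $b_j=h-h_j$.

(i) The gaps $\Delta_k=\min_{i+j=k}(a_i+b_j)$ are nondecreasing in $k$. Let $x\in U_k$, and let $(i,j)$ attain the minimum at $x$. If $i<m'$, then $a_{i+1}+b_j>c(a_i+b_j)$, so $a_{i+1}>\max(ca_i,\Delta_k)$ at $x$. Thus $g_i$ is $C^1$ near $x$, and no pair with a larger first index attains the minimum. Both facts are trivial if $i=m'$, and the same argument applies to $j$. Hence $f_k=g_i+h_j$ near $x$.

(ii) Let $k\le m'$ and $\Delta_{k+1}>(c/p)\Delta_k$ at $x$. Then $g\ge g_k>0$ at $x$, which settles the case $k=m'$. For $k<m'$, concavity of $t^p$ gives $\Delta_k\ge pg^{p-1}a_k$ and $\Delta_{k+1}\le g^{p-1}a_{k+1}$. So $a_{k+1}>ca_k$, and $g_k$ is $C^1$ near $x$. ∎

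By (i), the function (3) has the following ladder of ratio 2:

$$f_k=\theta+(\text{sum of the } m-k \text{ largest of } r_1,\dots,r_m). \tag{6}$$

Part (ii) adds nested penalties such as $\sum_i\|D_ix\|_1^p$.

**Proposition 3** *Let $a_1\ge\dots\ge a_d$ be the real parts, and $s_1\ge\dots\ge s_d$ the moduli, of the eigenvalues of $B\in R^{d\times d}$. For $0\le k\le d-1$ put*

$$\alpha_k=\frac{a_1+\dots+a_{k+1}}{k+1},\qquad \varrho_k=(s_1\cdots s_{k+1})^{1/(k+1)}.$$

*Then $(\alpha_0,\dots,\alpha_{d-1})$ and $(\varrho_0,\dots,\varrho_{d-1},0)$ are semialgebraic ladders of ratio 2 for $\alpha$ and $\varrho$.*

*Proof* Both chains are continuous, semialgebraic and nonincreasing. The sum and the product of a group of eigenvalues separated from the rest of the spectrum are analytic in $B$ [13]. So $\alpha_k$ is analytic where $a_{k+1}>a_{k+2}$, and $\varrho_k$ is analytic where $s_{k+1}>s_{k+2}$. Here $a_{d+1}=-\infty$ and $s_{d+1}=0$. It remains to show that a tie forces $\Delta_{k+1}\le2\Delta_k$.

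If $a_{k+1}=a_{k+2}$, then $a_1-a_{k+2}\le(k+1)\Delta_k$, and

$$(k+2)\Delta_{k+1}=(k+1)\Delta_k+a_1-a_{k+2}\le2(k+1)\Delta_k .$$

If $s_{k+1}=s_{k+2}>0$, the same calculation with logarithms gives $\varrho_{k+1}/\varrho\ge(\varrho_k/\varrho)^2$. Now use $1-t^2\le2(1-t)$. If $s_{k+1}=0$, both rungs vanish. ∎

We now turn a ladder into a smoothing function. Let $\phi(t,\tau)$ be the uniform smoothing of the plus function. It equals $(t)_+$ for $|t|\ge\tau/2$ and $(t+\tau/2)^2/(2\tau)$ otherwise. Positive thresholds $\tau_1,\dots,\tau_m$ are *admissible* if

$$\tau_m=\mu\le1,\qquad 7c\,\tau_k\le\tau_{k+1}\quad(1\le k<m).$$

Set $\tau_0=0$ and define

$$u_0=f,\qquad u_k=f_k+\tau_k+\phi(u_{k-1}-f_k-\tau_k,\ \tau_k),\qquad \tilde f(\cdot,\mu)=u_m. \tag{7}$$

Put $Q_k=\{x\mid\Delta_{k+1}(x)\ge\tau_{k+1}/4\}$ for $k<m$, and $Q_m=R^n$.

**Lemma 1** *For admissible thresholds, $f\le u_k\le f+\tau_k$, and $u_k$ is $C^1$ near each $x\in Q_k$. For $k\ge1$ and such $x$,*

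$$\nabla u_k(x)=(1-\lambda)\nabla f_k(x)+\lambda\nabla u_{k-1}(x) \tag{8}$$

*with $\lambda\in[0,1]$, where a term with zero coefficient is omitted. If $\lambda<1$, then $x\in U_k$ and $\Delta_k(x)\le2\tau_k$. If $\lambda>0$, then $x\in Q_{k-1}$.*

*In particular, $\tilde f$ is a smoothing function and $f\le\tilde f(\cdot,\mu)\le f+\mu$.*

*Proof* The function $b+\phi(a-b,\tau)$ is nondecreasing in $a$ and in $b$. It is at least $\max(a,b)$, with equality if $|a-b|\ge\tau/2$. Since $\tau_{k-1}\le\tau_k/7$, the bounds on $u_k$ follow by induction.

We have $Q_0\subseteq U_0$, which gives smoothness for $k=0$. Let $k\ge1$ and $x\in Q_k$. If $\Delta_k(x)>3\tau_k/2$, then $u_k=u_{k-1}$ near $x$ and $x\in Q_{k-1}$.

Otherwise $x\in U_k$, since for $k<m$ we have $\Delta_{k+1}(x)\ge7c\tau_k/4>c\Delta_k(x)$. If $\Delta_k(x)<\tau_k/4$, then $u_k=f_k+\tau_k$ near $x$. In the remaining case $x\in U_k\cap Q_{k-1}$, and the chain rule gives (8). ∎

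## 4 Analysis of smoothing functions

Gradients may be unbounded, so we represent $v\in R^n$ by the unit vector

$$\nu(v)=(v,-1)/\|(v,-1)\|.$$

The map $\nu$ is 1-Lipschitz. A convex combination of several unbounded subgradients can converge, through cancellation, to a vector that is not a subgradient. The next lemma excludes this when there are two terms and one of them is bounded. Separating the thresholds lets us treat each level of (8) in this way.

**Lemma 2** *Let $C:X\rightrightarrows R^{n+1}$ be cone-valued with a closed graph. Suppose that $x^j\to x$, that $g^j\to g$ with $(g,-1)\in C(x)$, and that*

$$\operatorname{dist}\big((x^j,\nu(y^j)),\operatorname{gph}C\big)\to0.$$

*If $v^j=(1-\lambda_j)g^j+\lambda_jy^j$ with $\lambda_j\in[0,1]$, then every accumulation point of $\nu(v^j)$ lies in $\operatorname{con}C(x)$.*

*Proof* Write $\nu(v^j)=a_j(g^j,-1)+b_j\nu(y^j)$, where $a_j=(1-\lambda_j)/\|(v^j,-1)\|\in[0,1]$ and $b_j\ge0$. Then $b_j\le1+\|(g^j,-1)\|$. Along a subsequence, both terms converge to elements of $C(x)$. ∎

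### 4.1 Functions with a ladder

For $k\ge1$, let $C_k$ be the map whose graph is the closure of the graph of $\operatorname{con}C_{k-1}$. Then $C_0\subseteq C_1\subseteq\dots\subseteq\bar C$. For $x\in X$ put

$$\delta_k(x,v)=\operatorname{dist}\big((x,\nu(v)),\operatorname{gph}C_k\big).$$

Points with a regular subgradient are dense in $X$, so $0\in C_0(x)$ and $\delta_k\le1$.

**Theorem 1** *Let $f$ have a ladder with $m\ge1$, and let $K$ be the intersection of $X$ with a closed ball. There is a nondecreasing function $\omega$, with $\omega(s)\to0$ as $s\downarrow0$, that has the following property. If the thresholds are admissible and*

$$4\omega(2\tau_k)\le\tau_{k+1}^2\qquad(1\le k<m), \tag{9}$$

*then*

$$\delta_m(x,v)\le\omega(2\mu)\qquad\text{for all }x\in K,\ v\in\nabla_x\tilde f(x,\mu)+N_X(x). \tag{10}$$

*Moreover:*

*(i) The thresholds can be chosen as functions of $\mu$ so that $\tilde f$ is consistent on $X$.*

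*(ii) If $X$ and the rungs are tame, then $\omega(s)=O(s^b)$ for some $b>0$. For any function $q(\mu)\ge1$ that tends to infinity as $\mu\downarrow0$, the rule*

$$\tau_m=\mu,\qquad \tau_k=\tau_{k+1}^{\,q(\mu)}/(7c) \tag{11}$$

*makes $\tilde f$ consistent on $X$.*

*Proof* We first define $\omega$ without reference to the thresholds. For $1\le k\le m$ and $s>0$, let $T_k(s)$ consist of the pairs $(x,v)\in K\times R^n$ that satisfy at least one of the following conditions.

(a) $\delta_{k-1}(x,v)\le s$.

(b) $x\in U_k$, $\Delta_k(x)\le s$, and $v\in\nabla f_k(x)+N_X(x)$.

(c) $x\in U_k$, $\Delta_k(x)\le s$, and $v=(1-\lambda)\nabla f_k(x)+\lambda y$ for some $\lambda\in[0,1]$ and some $y$ with $\delta_{k-1}(x,y)\le s$.

With the convention $\sup\emptyset=0$, set

$$\omega_k(s)=\sup_{(x,v)\in T_k(s)}\min\{1,\Delta_{k+1}(x)\}\,\delta_k(x,v),\qquad \omega=\max_k\omega_k .$$

These functions are nondecreasing and at most $1$.

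Suppose that $\omega_k(s)$ does not tend to $0$. Then there are $s_j\downarrow0$ and $(x^j,v^j)\in T_k(s_j)$ at which the product above is at least some $\varepsilon>0$. We may assume that $x^j\to x$, that $\nu(v^j)\to w$, and that the same condition holds for all $j$. Then $\Delta_{k+1}(x)\ge\varepsilon$ and $w\notin C_k(x)$.

Condition (a) is impossible because $\delta_k\le\delta_{k-1}$. Under (b) or (c) we have $\Delta_k(x)=0$, and therefore $x\in U_k$. Thus $f_k$ is $C^1$ near the *limit point*, and

$$g^j:=\nabla f_k(x^j)\to g:=\nabla f_k(x).$$

Since $f_k\le f$ with equality at $x$, and $X$ is convex,

$$g+N_X(x)\subseteq\hat\partial F(x). \tag{12}$$

Under (c), Lemma 2 now gives $w\in\operatorname{con}C_{k-1}(x)$, a contradiction.

Under (b), write $\nu(v^j)=a_j(g^j,-1)+(\xi^j,0)$, with $a_j\in(0,1]$ and $\xi^j\in N_X(x^j)$. Passing to a subsequence gives $w=a(g,-1)+(\xi,0)$, with $a\ge0$ and $\xi\in N_X(x)$. By (12), $a'(g+\xi/a',-1)\in C_0(x)$ for every $a'>0$. Letting $a'\to a$ gives $w\in C_0(x)$, again a contradiction. Hence $\omega(s)\to0$.

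To prove (10), put

$$E_k=\sup\{\delta_k(x,\nabla u_k(x)+\xi)\mid x\in K\cap Q_k,\ \xi\in N_X(x)\}.$$

Since $f$ is $C^1$ near $Q_0$, we have $E_0=0$. Assume that $E_{k-1}\le\tau_k$. Take $x\in K\cap Q_k$, $\xi\in N_X(x)$ and $v=\nabla u_k(x)+\xi$, and apply Lemma 1 with $s=2\tau_k$ in conditions (a)–(c).

- If $\lambda=1$, then (a) holds.
- If $\lambda=0$, then (b) holds.
- If $0<\lambda<1$, then (c) holds with $y=\nabla u_{k-1}(x)+\xi/\lambda$.

Thus $(x,v)\in T_k(2\tau_k)$. For $k<m$, the definition of $Q_k$ and (9) give

$$E_k\le4\omega(2\tau_k)/\tau_{k+1}\le\tau_{k+1},$$

which continues the induction. For $k=m$ we obtain (10).

If (10) holds on each $K$ for all small $\mu$, then every $v\in L_{\tilde f}(x)$ satisfies $(v,-1)\in C_m(x)\subseteq\bar C(x)$. So $\tilde f$ is consistent.

(i) Given $\mu$, choose $\tau_{m-1},\dots,\tau_1$ successively. Take them so small that they are admissible and satisfy (9) for each of the finitely many balls about $0$ of integer radius at most $1/\mu$.

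(ii) Closures, convex hulls and regular subdifferentials preserve definability, and $\delta_k$ on $K\times R^n$ depends only on the data in a bounded neighborhood of $K$. Hence $\omega$ is definable in a polynomially bounded structure, and $\omega(s)\le Ls^b$ for some $L,b>0$. Under (11),

$$4\omega(2\tau_k)\le4L\,\tau_{k+1}^{\,b\,q(\mu)}.$$

So (9) holds as soon as $b\,q(\mu)\ge3$ and $4L\mu\le1$. ∎

No qualification condition is needed because (12) is obtained by touching $f$ from below, and this property survives every substitution of variables.

**Corollary 1** *Let $f$ be given by (2), (3) or (4), and suppose that the data and $X$ are tame. Use the ladder (6) or that of Proposition 3. Then (7) and (11), with $c=2$, define a smoothing function that is consistent on $X$.*

### 4.2 General definable functions

The next two proofs use the following standard facts [1,20]. Given finitely many definable maps on $R^n$, there is a finite definable $C^2$ stratification on whose strata they are $C^2$. It can be chosen to refine a given one. Let $Z_k$ be the union of the strata of dimension at most $n-k$, so that $Z_{n+1}=\emptyset$. Put

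$$M_k=Z_k\setminus Z_{k+1},\qquad W_k=R^n\setminus Z_{k+1}.$$

Then $W_k$ is open, $M_k$ is a $C^2$ submanifold that is closed in $W_k$, and $W_k\setminus M_k=W_{k-1}$. The nearest point map $\pi$ onto $M_k$ is $C^1$ on a definable open neighborhood of $M_k$.

**Theorem 2** *A continuous semialgebraic function $f:R^n\to R$ has a ladder if and only if $\hat\partial f(x)\ne\emptyset$ for every $x$. In that case it has a semialgebraic ladder of ratio 1 with $m=n$.*

*Proof* Given a ladder and a point $x$, take the largest $k$ with $\Delta_k(x)=0$. Then $x\in U_k$ and $\nabla f_k(x)\in\hat\partial f(x)$.

Conversely, choose a semialgebraic selection $v(z)\in\hat\partial f(z)$. The nonnegative functions

$$e_z(r)=\max_{\|y-z\|\le r}\big[f(z)+v(z)^T(y-z)-f(y)\big]$$

form a semialgebraic family, and each is $o(r)$. Only finitely many leading Puiseux exponents occur in such a family. Hence there are a rational $\beta>0$ and a semialgebraic function $\rho>0$ such that

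$$e_z(r)<r^{1+\beta}\qquad\text{for }0<r<\rho(z).$$

Stratify with respect to $f$, $v$ and $\rho$.

Starting from the auxiliary function $f_{n+1}=f-1$, we construct $f_n,\dots,f_1$. Each $f_k$ will be continuous and semialgebraic, $C^1$ on $W_k$, between $f_{k+1}$ and $f$, and equal to $f$ exactly on $Z_k$. Given $f_{k+1}$, define near $M_k$ the $C^1$ function

$$\ell(y)=f(\pi y)+v(\pi y)^T(y-\pi y)-\|y-\pi y\|^{1+\beta}.$$

On a semialgebraic open neighborhood $O\subseteq W_k$ of $M_k$ we have $f_{k+1}<\ell\le f$, with $\ell=f$ exactly on $M_k$. On $W_{k-1}$, Efroymson's approximation theorem [1, Theorem 8.8.4] provides a smooth semialgebraic $\ell'$ with $f_{k+1}<\ell'<f$.

Define $f_k$ on $W_k$ by combining $\ell$ and $\ell'$ with a semialgebraic $C^1$ partition of unity subordinate to $\{O,W_{k-1}\}$. Set $f_k=f$ on $Z_{k+1}$. Continuity there follows from $f_{k+1}\le f_k\le f$.

Finally, $f_0=f$ is $C^1$ on $W_0$. Since $U_k\subseteq W_k$ for every $k$, these functions form a ladder. ∎

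Consequently, for each continuous semialgebraic $g$ with a regular subgradient everywhere, there is a single smoothing function $\tilde g$ with the following property. For every tame $C^1$ map $H$ and every tame closed convex $X$, the function $\tilde g(H(x),\mu)$ is a consistent smoothing function of $g\circ H$ on $X$.

If we ask only for existence, limiting subgradients suffice.

**Theorem 3** *Let $f:R^n\to R$ be continuous and definable, and suppose that $\partial f(x)\ne\emptyset$ for every $x$. Then $f$ has a smoothing function that is consistent on $R^n$ and satisfies $|\tilde f(\cdot,\mu)-f|\le\mu$.*

*Proof* Choose a definable selection $v(x)\in\partial f(x)$. Refine the stratification of Proposition 1(ii) so that $f$ and $v$ are $C^2$ on its strata. The tangential component of $v$ is then the gradient of $f$ along the stratum.

Put $\bar\delta(x,y)=\operatorname{dist}((x,\nu(y)),\operatorname{gph}\bar C)$. We prove the following by induction on $k$.

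$(S_k)$ For every compact $K\subseteq W_k$ and every $\varepsilon>0$, there is $u\in C^1(R^n)$ with $|u-f|\le\varepsilon$ on $R^n$ and $\bar\delta(x,\nabla u(x))\le\varepsilon$ on $K$.

The function $f$ is $C^1$ on $W_0$. For $(S_0)$, use a cutoff to patch $f$ near $K$ with a smooth uniform approximation of $f$.

Assume $(S_{k-1})$, and let $K\subseteq W_k$ be compact. We may assume that the compact set $K'=K\cap M_k$ is nonempty. Near $M_k$ put

$$\ell(y)=f(\pi y)+v(\pi y)^T(y-\pi y).$$

This function is $C^1$, with $\ell=f$ and $\nabla\ell=v$ on $M_k$.

For large $j$, take a smooth $\chi_j:R^n\to[0,1]$ that equals $1$ near $K'$ and is supported within distance $1/j$ of $K'$. Choose $t_j\in(0,1/j]$ with $t_j\sup\|\nabla\chi_j\|\le1/j$. Let $O_j$ be an open neighborhood of $K'$ on which $\chi_j=1$ and $|f-\ell|<t_j/2$. The set $K\setminus O_j$ is compact and lies in $W_{k-1}$. Let $w_j$ be the function given by $(S_{k-1})$ for this set and the accuracy $t_j/2$.

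Fix a $C^1$ function $\kappa$ with $\kappa(s)=s$ on $[-1,1]$, $|\kappa|\le2$ and $0\le\kappa'\le1$. Define

$$u_j=w_j-t_j\chi_j\,\kappa\big((w_j-\ell)/t_j\big).$$

Then $|u_j-f|\le3/j$, and

$$\nabla u_j=(1-\lambda_j)\nabla\ell+\lambda_j\nabla w_j+e_j,\qquad \lambda_j=1-\chi_j\,\kappa'\big((w_j-\ell)/t_j\big),$$

with $\|e_j\|\le2/j$. Here $\lambda_j=0$ on $O_j$, and $\lambda_j=1$ outside the support of $\chi_j$.

Suppose that $\bar\delta(x^j,\nabla u_j(x^j))>\varepsilon$ along a subsequence, with $K\ni x^j\to x$. Whenever $\lambda_j(x^j)>0$, we have $x^j\notin O_j$ and hence $\bar\delta(x^j,\nabla w_j(x^j))\le1/j$. It follows that $\lambda_j(x^j)<1$ for large $j$. Therefore $x\in K'$ and $\nabla\ell(x^j)\to v(x)$.

Apply Lemma 2 with $C=\bar C$ and $g^j=\nabla\ell(x^j)$. Take $y^j=\nabla w_j(x^j)$ if $\lambda_j(x^j)>0$, and $y^j=g^j$ otherwise. Since $\bar C(x)$ is convex and $e_j\to0$, we reach a contradiction. This proves $(S_k)$.

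Finally, let $\tilde f(\cdot,\mu)$ be given by $(S_n)$ for $\varepsilon=\mu$ and the ball of radius $1/\mu$ about $0$. ∎

**Remark 1** The assumption $\partial f\ne\emptyset$ cannot be dropped. For $f(t)=-|t|^{1/2}$, the map $C_0$ is convex-valued and $C_0(0)=R\times\{0\}$, so $\bar\partial f(0)=\emptyset$. Yet every smoothing function has local maximizers converging to $0$.

## 5 Smoothing algorithms

Suppose that $f$ has a ladder and is level-bounded on $X$. Let $\tilde f$ be given by (7), with thresholds as in the proof of Theorem 1(i), or by (11) if the rungs and $X$ are tame.

**Smoothing projected gradient method**

Step 1. Choose $x^0\in X$, $\sigma\in(0,1)$ and $\gamma>0$. Set $j=1$.

Step 2. Put $\mu_j=\sigma^j$. Starting at $x^{j-1}$, apply the gradient projection method with the Armijo rule to $\tilde f(\cdot,\mu_j)$ on $X$. Let $x^j$ be the first iterate with

$$\operatorname{dist}\big(0,\nabla_x\tilde f(x^j,\mu_j)+N_X(x^j)\big)\le\gamma\mu_j. \tag{13}$$

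Step 3. Increase $j$ by one and return to Step 2.

**Theorem 4** *Under these assumptions, Step 2 always terminates, $\{x^j\}$ is bounded, and $f(x^j)$ converges. Every accumulation point of $\{x^j\}$ belongs to $S=\{x\in X\mid0\in\bar\partial F(x)\}$. If the rungs and $X$ are tame, then $\operatorname{dist}(x^j,S)=O(\mu_j^{\,b})$ for some $b>0$.*

*Proof* Since $\tilde f\ge f$, the inner iterates are bounded. For a $C^1$ objective and bounded iterates, the gradient projection method drives the left side of (13) to zero [8, Section 3]. So Step 2 terminates. By descent and Lemma 1,

$$f(x^j)\le\tilde f(x^j,\mu_j)\le\tilde f(x^{j-1},\mu_j)\le f(x^{j-1})+\mu_j .$$

As $\sum\mu_j<\infty$, the values $f(x^j)$ converge, and all $x^j$ lie in a set $K$ as in Theorem 1. For large $j$, (10) and (13) give

$$\delta_m(x^j,0)\le\omega(2\mu_j)+\gamma\mu_j\to0.$$

The function $\delta_m(\cdot,0)$ is continuous on $K$, and its zeros belong to $S$. This proves stationarity. In the tame case, apply the Łojasiewicz inequality to this function and use the power bound on $\omega$. ∎

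By Proposition 1, an accumulation point near which $F$ is regular satisfies $0\in\hat\partial F(x)$.

## 6 Numerical implementation

For (3), evaluating (7) requires one sort and $O(m)$ further operations, once the $r_i$ are known. The gradient is $\nabla\theta$ plus a weighted sum of the $\nabla r_i$. For (4), the value requires only the eigenvalues of $A(x)$. The gradient is obtained from spectral projectors of separated groups of eigenvalues. No Jordan form is computed.

The thresholds (11) decrease very rapidly. For the spectral abscissa, this separation is unnecessary at nondegenerate points.

We use the following result of Burke and Overton [7]. Suppose that the eigenvalues $z_i$ of $B$ with real part $\alpha(B)$ are nonderogatory, with multiplicities $n_i$ and spectral projectors $P_i$. Consider the real matrices $Y$ with

$$Y^T=\sum_ip_i(B)P_i,\qquad p_i(z_i)\in[0,\infty),\qquad \operatorname{Re}p_i'(z_i)\ge0\ \text{ if }n_i\ge2, \tag{14}$$

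where the $p_i$ are polynomials. Such a $Y$ is a regular subgradient of $\alpha$ at $B$ if $\operatorname{tr}Y=1$, and a horizon subgradient if $\operatorname{tr}Y=0$.

**Proposition 4** *Let $f=\theta+\alpha\circ A$ and $x\in X$. Suppose that the eigenvalues of $B=A(x)$ with real part $\alpha(B)$ are nonderogatory. Suppose also that no nonzero $Y$ of the form (14) with trace zero satisfies $-A'(x)^*Y\in N_X(x)$. Then, for the ladder of Proposition 3 and arbitrary admissible thresholds, $L_{\tilde f}(x)=\hat\partial F(x)$.*

*Proof* Let $\tilde\alpha$ be the function (7) for $\alpha$, so that $\tilde f=\theta+\tilde\alpha(A(\cdot),\mu)$. Let $v\in L_{\tilde f}(x)$ arise from the sequences $x^j,\mu_j$. Put $B_j=A(x^j)$ and $Y_j=\nabla\tilde\alpha(B_j,\mu_j)$.

By (8), $Y_j$ is a convex combination of gradients $\nabla\alpha_k(B_j)$ with $B_j\in U_k$ and $\Delta_k(B_j)\le2\mu_j$. The transpose of such a gradient is $1/(k+1)$ times the spectral projector of the $k+1$ rightmost eigenvalues. Thus $\operatorname{tr}Y_j=1$ and $Y_j^T=y_j(B_j)$, where $y_j$ is locally constant near the spectrum. On the spectrum, $y_j$ is a nonnegative nondecreasing function of the real part. It vanishes where the real part is below $\alpha(B_j)-2d\mu_j$.

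Put $t_j=1/(1+\|Y_j\|)$, and pass to a subsequence with $t_j\to t$ and $t_jY_j\to Y$. Then $\operatorname{tr}Y=t$ and $t+\|Y\|=1$.

Let $P_{ij}\to P_i$ be the spectral projector of the $n_i$ eigenvalues of $B_j$ that approach $z_i$. Let $p_{ij}$, of degree less than $n_i$, be the Hermite interpolant of $t_jy_j$ at these eigenvalues. For large $j$,

$$t_jY_j^T=\sum_ip_{ij}(B_j)P_{ij}.$$

The matrices $B^lP_i$, $0\le l<n_i$, are linearly independent. Hence each $p_{ij}$ converges to a polynomial $p_i$.

The value $p_i(z_i)$ is a limit of nonnegative numbers. If $n_i\ge2$, then $p_i'(z_i)$ is a limit of divided differences of $t_jy_j$ at two eigenvalues. Each of these is zero or has the form

$$t_j\,\frac{y_j(z)-y_j(z')}{z-z'},$$

whose real part is nonnegative by monotonicity. So $Y$ satisfies (14).

If $t=0$, then $Y\ne0$ and $-A'(x)^*Y\in N_X(x)$, which is excluded. Hence $Y/t\in\hat\partial\alpha(B)$ and

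$$v\in\nabla\theta(x)+A'(x)^*(Y/t)+N_X(x)\subseteq\hat\partial F(x).$$

The reverse inclusion holds for every smoothing function. ∎

The results have three limitations.

- The guarantees without qualification conditions are statements in exact arithmetic. The rule (11) quickly leaves the floating point range, and we give neither a bound on the number of inner iterations nor numerical experiments.
- A function with a concave kink has no ladder. For such functions, Theorem 3 gives existence but no efficient formula.
- Outside the cases in Proposition 1(i), $\bar\partial F$ may be larger than $\partial_CF$. Example 1 shows that some enlargement is unavoidable, both in Theorem 1 and in Theorem 3.

## References

1. J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.
2. J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, Clarke subgradients of stratifiable functions, SIAM J. Optim., 18(2007) 556-572.
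3. J.V. Burke and T. Hoheisel, Epi-convergent smoothing with applications to convex composite functions, SIAM J. Optim., 23(2013) 1457-1479.
4. J.V. Burke, T. Hoheisel and C. Kanzow, Gradient consistency for integral-convolution smoothing functions, Set-Valued Var. Anal., 21(2013) 359-376.
5. J.V. Burke, A.S. Lewis and M.L. Overton, A robust gradient sampling algorithm for nonsmooth, nonconvex optimization, SIAM J. Optim., 15(2005) 751-779.
6. J.V. Burke and Q. Lin, Convergence of the gradient sampling algorithm on directionally Lipschitz functions, Set-Valued Var. Anal., 29(2021) 949-966.
7. J.V. Burke and M.L. Overton, Variational analysis of non-Lipschitz spectral functions, Math. Program., 90(2001) 317-351.
8. P.H. Calamai and J.J. Moré, Projected gradient methods for linearly constrained problems, Math. Program., 39(1987) 93-116.
9. C. Chen and O.L. Mangasarian, A class of smoothing functions for nonlinear and mixed complementarity problems, Comput. Optim. Appl., 5(1996) 97-138.
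10. X. Chen, Smoothing methods for nonsmooth, nonconvex minimization, Math. Program., 134(2012) 71-99.
11. X. Chen, L. Guo, Z. Lu and J.J. Ye, An augmented Lagrangian method for non-Lipschitz nonconvex programming, SIAM J. Numer. Anal., 55(2017) 168-193.
12. Y.M. Ermoliev, V.I. Norkin and R.J-B Wets, The minimization of semicontinuous functions: mollifier subgradients, SIAM J. Control Optim., 33(1995) 149-167.
13. T. Kato, Perturbation Theory for Linear Operators, 2nd Edition, Springer, Berlin, 1976.
14. A.S. Lewis and C.H.J. Pang, Lipschitz behavior of the robust regularization, SIAM J. Control Optim., 48(2010) 3080-3104.
15. N. Nguyen, A. Valette and G. Valette, Inner Lipschitz approximation in o-minimal structures, arXiv:2603.06443, 2026.
16. R. Richberg, Stetige streng pseudokonvexe Funktionen, Math. Ann., 175(1968) 257-286.
17. R.T. Rockafellar, Clarke's tangent cones and the boundaries of closed sets in $R^n$, Nonlinear Anal., 3(1979) 145-154.
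18. R.T. Rockafellar and R.J-B Wets, Variational Analysis, Springer, Berlin, 1998.
19. S. Schechtman, The gradient's limit of a definable family of functions admits a variational stratification, arXiv:2402.08272, revised 2026.
20. L. van den Dries and C. Miller, Geometric categories and o-minimal structures, Duke Math. J., 84(1996) 497-540.
21. J. Vanbiervliet, B. Vandereycken, W. Michiels, S. Vandewalle and M. Diehl, The smoothed spectral abscissa for robust stability optimization, SIAM J. Optim., 20(2009) 156-171.
22. C. Zhang, X. Chen and S. Ma, A Riemannian smoothing steepest descent method for non-Lipschitz optimization on embedded submanifolds of $R^n$, Math. Oper. Res., 49(2024) 1710-1733.
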